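\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\A}{\mathsf A}
\newcommand{\R}{\mathbb R}
\newcommand{\Pp}{\mathbb P}
\newcommand{\cD}{\mathcal D}
\newcommand{\cV}{\mathcal V}
\newcommand{\ff}{\mathsf f}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\spec}{\operatorname{spec}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dpol}{d_{\rm pol}}

\title{Turing Instability in Tied Exploratory Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An entropy-regularized equilibrium of a time-inconsistent control problem is tied when
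all actions have the same score. In a bounded diffusion model, Wu showed that the
response of such an equilibrium to a state-independent signal is decided by a feedback
graph. At low temperature $\tau$ it is polynomial in $1/\tau$ on an acyclic graph and
exponential on a positive cycle. We ask whether this distinction survives when the reward
error depends on the state. It does not, because the diffusion supplies return edges of
its own.

We treat smooth, uniformly elliptic tied models with nondegenerate drift control. In a
translation-invariant class containing Wu's model, every nonzero feedback matrix $J$
gives susceptibility $\exp\{(\Lambda(J)T+o(1))/\tau\}$ over the horizon $T$, where
$\|J\|/8\le\Lambda(J)\le\|J\|$ and both constants are sharp. The same rate determines the
exponential size of the smallest terminal-reward error that moves the nonlinear equilibrium
by order one, and a temperature below which no estimator is locally uniformly consistent.
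With variable coefficients, nonzero feedback at one terminal point forces susceptibility
at least $\exp(\tau^{-c})$ for some $c>0$. In Wu's acyclic model with longest path
$L\ge1$, one fixed cosine is already amplified by $\exp\{\Theta(\tau^{-L/(L+1)})\}$.
\end{abstract}

\noindent\textbf{Key words.} time-inconsistent stochastic control, entropy regularization,
exploratory equilibrium HJB equation, feedback graph, diffusion-driven instability

\section{Introduction}\label{sec:intro}

When rewards depend on the state from which they are evaluated, optimal plans are
revised as the state moves. The standard solution concept is then an equilibrium between
the successive selves of the controller \cite{BKM,PRP,Yong}. Continuous-time
reinforcement learning adds an entropy term with temperature $\tau$ \cite{WZZ}, and each
self plays a Gibbs distribution over action scores. Huang, Yu, and Zhang \cite{HYZ}
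solved the resulting exploratory equilibrium HJB (EEHJB) system at fixed temperature.
Vanishing-temperature limits are studied in \cite{WYZZ}.

Wu \cite{Wu} examined how model errors are amplified as $\tau\downarrow0$. The main
example there is a diffusion whose drift is the action $a$ and whose running reward,
seen from the reference state $y$, is $\sin(x-y)^\top Ka$. All actions are tied. For a
signal that shifts the score equally at every state, the response at time zero is a
multiple of $\tau^{-1}\exp(vTK/\tau)$, where $v$ is the variance of an action coordinate.
For $K\ge0$, an acyclic graph with longest path $L$ thus gives the order $\tau^{-(L+1)}$,
and a cycle gives exponential growth. Negative feedback damps the signal.

The error in a learned reward usually varies with the state. This suggests a question
that does not seem to have been considered: \emph{which feedback matrices are well
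conditioned against state-dependent errors?} Acyclic and negative definite matrices are
the natural candidates. We prove that only the zero matrix is.

The reason is that the displacement of the state plays two roles. It determines how an
earlier self values a later action, and it determines where the later policy is sampled.
The correlation between the two is absent for a spatially constant perturbation. On a
Fourier mode it adds a rank-one term to the return operator. At wavelengths of order
$\sqrt\tau$ this term is as large as the direct return, and it can act almost as a
reflection. A suitable reflection turns any nonzero matrix into one with a positive
eigenvalue.

Our results concern smooth, uniformly elliptic tied models in which the action moves the
drift in every direction (Assumption~\ref{ass:tied}). The error is an ordinary terminal
reward $f(x)$, and $\chi_\tau$ denotes the norm of the policy derivative with respect to
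$f$. Each tied model has a feedback matrix $J$, equal to $vK$ in Wu's example. For the
translation-invariant models that we call homogeneous, and for $J\ne0$, we show that
\[
 \lim_{\tau\downarrow0}\tau\log\chi_\tau=\Lambda(J)T,
 \qquad \tfrac18\|J\|\le\Lambda(J)\le\|J\|.
\]
Here $\|J\|$ is the spectral norm, and $\Lambda(J)$ is given by an algebraic dispersion
relation that does not involve the noise level. Negative definite feedback attains the
lower constant and a cycle attains the upper one. Thus signs and graph structure affect
the exponent by a factor of at most eight. For the six-node chain and cycle compared in
\cite{Wu}, the chain has at least $47\%$ of the exponent of the cycle.

In homogeneous models the rate is attained by a fixed real-analytic $f$, and it also
governs the nonlinear system. Errors of size $e^{-\gamma/\tau}$ with
$\gamma>\Lambda(J)T$ have a vanishing effect, while a multiple of $f$ of size
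$e^{-(\Lambda(J)T+o(1))/\tau}$ changes the policy by a fixed amount. If the amplitude of
$f$ is observed with Gaussian error of variance $1/n$, the equilibrium can be estimated
uniformly near the tie above the temperature $2\Lambda(J)T/\log n$, and by no estimator
below it.

Two further results show that neither translation invariance nor high frequency is needed
to lose polynomial conditioning. With variable coefficients,
$\chi_\tau\ge\exp(\tau^{-c})$ for some $c>0$ as soon as $J(T,x_0)\ne0$ at one point. In
Wu's acyclic model, let a path of maximal length $L\ge1$ run from $j$ to $i$. The
logarithm of the time-zero response to $\cos(x_i-x_j)$ is then asymptotic to
\[
 T\bigl(\sigma^2v^L(K^L)_{ij}\bigr)^{1/(L+1)}\,\tau^{-L/(L+1)},
\]
where $\sigma$ is the volatility.

Stability against uniform perturbations together with instability at a finite wavelength
is the phenomenon discovered by Turing \cite{Turing}. It has been found in the optimal
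control of spatially distributed systems \cite{BX} and in spatial evolutionary games
\cite{Helbing}. In those models the state is a field. Here there is one
finite-dimensional diffusion, and the pattern forms in the policy, backward in time.
Among equilibrium stability results, the closest in method is that of Desmettre
\cite{Desmettre}, who freezes coefficients in a linearized equilibrium step to obtain
mesh-uniform bounds. That work assumes a uniformly strongly concave Hamiltonian, whereas
at a tie the concavity is of order $\tau$. We take the tangent equation from \cite{Wu}.
The other tools are classical and are credited where they are used.

Section~\ref{sec:model} introduces tied models and their feedback matrix.
Section~\ref{sec:dispersion} analyzes the dispersion relation.
Section~\ref{sec:homogeneous} proves the linear, nonlinear, and statistical results for
homogeneous models, and Section~\ref{sec:variable} treats variable coefficients.
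Section~\ref{sec:graphs} returns to feedback graphs.

\section{Tied models and the tangent equation}\label{sec:model}

Let $T>0$ and $d\ge1$, and let $\mu$ be a probability measure of full support on a
compact metric action space $\A$. Under a relaxed Markov policy $\pi$, the state has drift
$\int b(t,x,a)\pi(t,x,da)$ and diffusion matrix $\sigma(t,x)$. The self with reference
state $y$ has running reward $r(y,t,x,a)$ and terminal reward $F(y,x)+f(x)$. The error $f$
lies in the space $\mathcal B^1$ of functions that are bounded and uniformly continuous
together with their gradient, normed by $\|f\|_\infty+\|Df\|_\infty$. The EEHJB system of
\cite{HYZ,Wu} for the value $V(y;t,x)$ is
\begin{gather}
 \partial_tV+\tfrac12\operatorname{tr}(\sigma\sigma^\top D_x^2V)
 +\int_\A(b\cdot D_xV+r)\,\pi(t,x,da)-\tau\KL(\pi(t,x)\Vert\mu)=0,\label{eq:value}\\
 \pi(t,x,da)\propto e^{Q(t,x,a)/\tau}\mu(da),\qquad
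 Q=b\cdot Z+r(x,t,x,a),\qquad Z=D_xV(y;t,x)\big|_{y=x},\label{eq:gibbs}
\end{gather}
with $V(y;T,x)=F(y,x)+f(x)$. Let $V^\circ$ solve \eqref{eq:value} with $\pi=\mu$ and
$f=0$. It does not depend on $\tau$. Throughout, $C$ and $c$ are positive constants
independent of $\tau$.

\begin{assumption}[Smooth tied model]\label{ass:tied}
\leavevmode
\begin{enumerate}
\item[(i)] The data $\sigma,b,r,F$ are smooth in $(y,t,x)$. They and their derivatives are
bounded and uniformly continuous in all variables, and $\sigma\sigma^\top\ge cI$.
\item[(ii)] $\Cov_\mu(b(t,x,\cdot))\ge cI$ for all $(t,x)$.
\item[(iii)] The score $Q$ formed from $V^\circ$ is independent of $a$.
\end{enumerate}
\end{assumption}

This assumption is in force for the whole paper. For each $\tau>0$ and
$f\in\mathcal B^1$, the system has a unique mild solution with $V$ and $D_xV$ bounded and
uniformly continuous. Indeed, the last two terms of \eqref{eq:value} are locally
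Lipschitz in $D_xV$ for the supremum norm, and they grow linearly because
$0\le\tau\KL\le\operatorname{osc}_aQ$. The gradient of the diffusion evolution has an
integrable singularity, so Picard iteration and the singular Gronwall inequality apply.
Write $\pi_\tau^f$ for the equilibrium policy and put
\[
 \dpol(\pi,\pi')=\sup_{t,x}\|\pi(t,x)-\pi'(t,x)\|_{\rm TV}.
\]
By (iii), $\pi_\tau^0=\mu$ at every temperature.

By \cite[Theorem~4.7]{Wu}, the mild equilibrium at fixed $\tau$ is $C^2$ in the supremum
norms along $C^2$ finite-dimensional families of data, and its derivative solves the
formally differentiated system. Let a dot denote the derivative along $\theta f$ at
$\theta=0$. With $\bar b=\int b\,d\mu$ and $z=\dot Z/\tau$, we have
$\dot\pi=(b-\bar b)\cdot z\,\mu$. Conditions (i) and (ii) give
$c|z|\le\|\dot\pi\|_{\rm TV}\le C|z|$. Define the susceptibilities
\[
 \chi_\tau[f]=\sup_{t,x}\|\dot\pi(t,x)\|_{\rm TV},\qquad
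 \chi_\tau=\sup_{\|f\|_{\mathcal B^1}\le1}\chi_\tau[f].
\]

The derivative of the entropy vanishes at $\mu$. The source in the equation for $\dot V$
is therefore $\Gamma\cdot z$, where
\[
 \Gamma(y,t,x)=\Cov_\mu\bigl(b(t,x,\cdot),\,
 b(t,x,\cdot)\cdot D_xV^\circ(y;t,x)+r(y,t,x,\cdot)\bigr)\in\R^d .
\]
This function is smooth with bounded derivatives. Let $P_{t,t'}$ and
$\mathsf p(t,x;t',x')$ be the transition operator and density under the policy $\mu$.
Duhamel's formula gives the tangent equation
\begin{equation}\label{eq:tangent}
 \tau z(t,x)=D_xP_{t,T}f(x)+\int_t^T\!\!\int_{\R^d}
 D_x\mathsf p(t,x;t',x')\,\Gamma(x,t',x')^\top z(t',x')\,dx'dt'.
\end{equation}
The tie implies $\Gamma(x,t,x)=0$. We define the \emph{feedback matrix} by
\begin{equation}\label{eq:J}
 J_{ij}(t,x)=\partial_{x_i}\Gamma_j(y,t,x)\big|_{y=x}.
\end{equation}
If $r$ and $F$ do not depend on $y$, the problem is time consistent. Then $\Gamma=0$ and
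$\chi_\tau\le C/\tau$.

Call the model \emph{homogeneous} if $\sigma\sigma^\top=2\nu I$ is constant, $F=0$, and
\[
 b=b(a),\quad r=r(x-y,a),\quad r(0,\cdot)=0,\quad
 \int b\,d\mu=0,\quad\int r(w,\cdot)\,d\mu=0\ \text{ for all }w.
\]
In this case $V^\circ=0$, the tie holds automatically, $\Gamma=\Gamma(x-y)$, and $J$ is
constant. The \emph{trigonometric model} of \cite[Section~5.2]{Wu} is homogeneous. It has
\begin{equation}\label{eq:trig}
 \A=[-1,1]^d,\quad\mu=\mu_0^{\otimes d},\quad b=a,\quad r=\sin(x-y)^\top Ka,\quad J=vK,
\end{equation}
where $\mu_0$ is symmetric with variance $v>0$ and the sine acts componentwise.

\section{The dispersion relation}\label{sec:dispersion}

We first identify the low-temperature limit of \eqref{eq:tangent} in a homogeneous model.
Put $h=\sqrt{\nu\tau}$, write $z(u,x)$ for the former $z(T-\tau u,hx)$, and set
$\ff(x)=f(hx)/(\tau h)$. With $g_s(w)=(4\pi s)^{-d/2}e^{-|w|^2/4s}$, the equation becomes
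\begin{equation}\label{eq:scaled}
 z=\nabla e^{u\Delta}\ff+\kappa_\tau*z\quad(0\le u\le T/\tau),\qquad
 \kappa_\tau(s,w)=\frac{w}{2s}\,g_s(w)\,\frac{\Gamma(hw)^\top}{h},
\end{equation}
where $(\kappa*z)(u,x)=\int_0^u\int\kappa(s,w)z(u-s,x+w)\,dw\,ds$. The limiting kernel is
$\kappa_0(s,w)=(2s)^{-1}g_s(w)\,ww^\top J$. For all $s>0$, Taylor's formula gives
\begin{equation}\label{eq:kernel}
 \int|\kappa_\tau(s,w)|\,dw\le C,\qquad
 \int|\kappa_\tau-\kappa_0|(s,w)\,dw\le Ch\sqrt s .
\end{equation}
Differentiating the Gaussian characteristic function twice gives
\begin{equation}\label{eq:symbol}
 \int\kappa_0(s,w)e^{i\xi\cdot w}dw=e^{-s|\xi|^2}(I-2s\,\xi\xi^\top)J.
\end{equation}
The term $\xi\xi^\top$ is the return channel that a constant signal does not see.

Write $\widehat\kappa(p,\xi)=\int_0^\infty\int e^{-ps+i\xi\cdot w}\kappa(s,w)\,dw\,ds$. Then
\[
 \cD(p,\xi):=I-\widehat\kappa_0(p,\xi)
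 =I-\Bigl(\frac1qI-\frac2{q^2}\xi\xi^\top\Bigr)J,\qquad q:=p+|\xi|^2 .
\]
A \emph{root} is a pair $(p,\xi)\in\mathbb C\times\R^d$ with $\re p>0$ and
$\det\cD(p,\xi)=0$. Define
\begin{equation}\label{eq:Lambda}
 \Lambda(J)=\sup\{\re p:(p,\xi)\text{ is a root}\},\qquad\Lambda(0)=0.
\end{equation}
The substitution $(p,\xi)\mapsto(vp,\sqrt v\,\xi)$ shows that $\Lambda(vJ)=v\Lambda(J)$
for $v>0$. For $q\notin\spec J$, the rank-one determinant formula reads
\begin{equation}\label{eq:det}
 \det\cD(p,\xi)=\det(I-J/q)\Bigl\{1+\frac2q\,\xi^\top J(qI-J)^{-1}\xi\Bigr\}.
\end{equation}

\begin{theorem}[One-eighth law]\label{thm:eighth}
Every real $d\times d$ matrix $J$ satisfies
\[
 \tfrac18\|J\|\le\Lambda(J)\le\|J\|.
\]
The left inequality is an equality when $J$ is symmetric and negative semidefinite. The
right one is an equality when $\|J\|$ is an eigenvalue. Moreover, for each real unit
vector $\psi$ and each $0<q<|J\psi|$,
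\begin{equation}\label{eq:test}
 \Lambda(J)\ge\frac{q\,(|J\psi|^2-q^2)}{2\,(|J\psi|^2-q\,\psi\cdot J\psi)}.
\end{equation}
\end{theorem}

\begin{proof}
We may assume $J\ne0$. The matrix $q^{-1}I-2q^{-2}\xi\xi^\top$ is diagonal in an
orthonormal basis, with entries $q^{-1}$ and $(p-|\xi|^2)q^{-2}$. For $\re p>0$ its norm
is at most $1/|q|$. A root therefore has $\re p\le|q|\le\|J\|$. If $\|J\|$ is an
eigenvalue, then $(\|J\|,0)$ is a root.

For \eqref{eq:test}, put $w=J\psi$, $n=w-q\psi$, and
$m=n\cdot w=|w|^2-q\,\psi\cdot w>0$. Choose $\xi=\sqrt{q/(2m)}\,n$. Then
$2\xi(\xi\cdot w)=qn$, so
\[
 \Bigl(\frac1qI-\frac2{q^2}\xi\xi^\top\Bigr)J\psi=\frac{w-n}q=\psi.
\]
Since $2m-|n|^2=|w|^2-q^2$, the corresponding value of $p$ is
$q-|\xi|^2=q(|w|^2-q^2)/(2m)>0$. This proves \eqref{eq:test}. As $m\le|w|(|w|+q)$, we get
$\Lambda(J)\ge q(|w|-q)/(2|w|)$. The choice $|w|=\|J\|$, $q=\|J\|/2$ gives
$\Lambda(J)\ge\|J\|/8$.

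Finally let $J$ be symmetric with eigenvalues $-\lambda_j\le0$, and let $\xi_j$ be the
coordinates of $\xi$ in an orthonormal eigenbasis. By \eqref{eq:det}, a root satisfies
$q=2\sum_j\xi_j^2\lambda_j/(q+\lambda_j)$. Taking imaginary parts shows that $q$ is real.
Hence $q\le2|\xi|^2\|J\|/(q+\|J\|)$, and
\[
 p=q-|\xi|^2\le\frac{q(\|J\|-q)}{2\|J\|}\le\frac{\|J\|}8.\qedhere
\]
\end{proof}

A terminal reward forces the mode $\xi$ only in the direction $\xi$. The next lemma shows
that this restriction costs nothing in the growth rate.

\begin{lemma}[Roots excited by gradients]\label{lem:excited}
If $0<\lambda<\Lambda(J)$, there is a root $(p,\xi)$ with $\re p>\lambda$ and
$q\notin\spec J$. For such a root, every $\ell\in\mathbb C^d\setminus\{0\}$ with
$\ell^\top\cD(p,\xi)=0$ satisfies $\ell^\top\xi\ne0$. In particular, $\xi\ne0$.
\end{lemma}

\begin{proof}
Take any root with $\re p>\lambda$, and suppose that its value $q_0$ of $q$ is an
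eigenvalue. Then $\re q_0>\lambda$, and $\operatorname{tr}J(qI-J)^{-1}$ has a pole at
$q_0$. So does some diagonal entry $\varphi(q)=[J(qI-J)^{-1}]_{jj}$. The function
$q/\varphi(q)$ is holomorphic and nonconstant near $q_0$ and vanishes there. For small
$\eta>0$, the open mapping theorem gives $q_\eta\ne q_0$ with $q_\eta\to q_0$ and
$q_\eta/\varphi(q_\eta)=-2\eta^2$. By \eqref{eq:det}, $(q_\eta-\eta^2,\eta\mathbf e_j)$
is the required root. For the second assertion, $\ell^\top\cD=0$ and $\ell^\top\xi=0$
would imply $\ell^\top J=q\ell^\top$.
\end{proof}

\section{Susceptibility and nonlinear instability in homogeneous models}
\label{sec:homogeneous}

In this section the model is homogeneous, $J\ne0$, and $\Lambda=\Lambda(J)$. We use the
variables of \eqref{eq:scaled} and the norms
\[
 \|z\|_{\beta,U}=\sup_{0\le u\le U}e^{-\beta u}\|z(u)\|_\infty .
\]
Call a smooth real $2\pi$-periodic function $f$ \emph{broadband} if its Fourier
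coefficients satisfy $\log|\widehat f(k)|=o(|k|^2)$ as $|k|\to\infty$ in $\mathbb Z^d$. A
real-analytic example is $f(x)=\prod_j3/(5-4\cos x_j)$, for which
$\widehat f(k)=2^{-|k_1|-\dots-|k_d|}$.

\subsection{The exact exponential rate}

The upper bound uses the Banach-algebra method for convolution equations; see \cite{GLS}
for the case without a space variable.

\begin{lemma}[Uniform resolvent bound]\label{lem:resolvent}
Let $\beta>\Lambda$. There is $C$ such that, for all small $\tau$, all $U>0$, and all
bounded measurable $z$,
\[
 \|z\|_{\beta,U}\le C\|z-\kappa_\tau*z\|_{\beta,U}.
\]
\end{lemma}

\begin{proof}
Adjoin a unit $\mathbf1$ to the commutative convolution algebra
$L^1(\R_+\times\R^d,e^{-\beta s}ds\,dw)$. Its characters send $\alpha\mathbf1+\kappa$
either to $\alpha$ or to $\alpha+\widehat\kappa(p,\xi)$, with $\re p\ge\beta$ and
$\xi\in\R^d$. They send the determinant of $\mathbf1I-\kappa_0$ to $1$ or to
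$\det\cD(p,\xi)\ne0$. By Gelfand's theorem and Cramer's rule, $\mathbf1I-\kappa_0$ is
invertible. By \eqref{eq:kernel}, $\kappa_\tau\to\kappa_0$ in the algebra norm, so
$\mathbf1I-\kappa_\tau$ has a uniformly bounded inverse for small $\tau$. The algebra norm
dominates the operator norm for $\|\cdot\|_{\beta,U}$.
\end{proof}

\begin{theorem}[Exact susceptibility]\label{thm:linear}
In a homogeneous model with $J\ne0$, every broadband $f$ satisfies
\[
 \lim_{\tau\downarrow0}\tau\log\chi_\tau[f]
 =\lim_{\tau\downarrow0}\tau\log\chi_\tau=\Lambda(J)T .
\]
\end{theorem}

\begin{proof}
For $\beta>\Lambda$ and any $f\in\mathcal B^1$, Lemma~\ref{lem:resolvent} gives
\begin{equation}\label{eq:upper}
 \|z(u)\|_\infty\le C\tau^{-1}e^{\beta u}\|Df\|_\infty .
\end{equation}
It remains to bound $\chi_\tau[f]$ from below for broadband $f$.

Fix $0<\lambda<\Lambda$ and a root $(p,\xi)$ from Lemma~\ref{lem:excited}. Choose
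$k_\tau\in\mathbb Z^d$ with $\xi_\tau=hk_\tau\to\xi$. By \eqref{eq:kernel},
$I-\widehat\kappa_\tau(\cdot,\xi_\tau)$ converges to $\cD(\cdot,\xi)$ locally uniformly in
the right half-plane. The function $\det\cD(\cdot,\xi)$ tends to one at infinity, so it is
not identically zero. Hurwitz's theorem gives $p_\tau\to p$ and unit vectors $\ell_\tau$
with
\begin{equation}\label{eq:null}
 \ell_\tau^\top\widehat\kappa_\tau(p_\tau,\xi_\tau)=\ell_\tau^\top .
\end{equation}
Every limit point of $\ell_\tau$ is a left null vector of $\cD(p,\xi)$. Hence
$|\ell_\tau^\top\xi_\tau|\ge c$ for small $\tau$.

By uniqueness, $z$ is periodic in $x$. Its Fourier coefficient $A(u)$ at the frequency
$\xi_\tau$ satisfies $|A(u)|\le\|z(u)\|_\infty$ and
\[
 A(u)=\alpha_\tau e^{-|\xi_\tau|^2u}\xi_\tau+\int_0^um_\tau(s)A(u-s)\,ds,
\]
where $\alpha_\tau=i\widehat f(k_\tau)/(\tau h)$ and
$m_\tau(s)=\int\kappa_\tau(s,w)e^{i\xi_\tau\cdot w}dw$ is uniformly bounded. Multiply by
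$e^{-p_\tau u}\ell_\tau^\top$, integrate up to $U=T/\tau$, and use \eqref{eq:null}. With
$q_\tau=p_\tau+|\xi_\tau|^2$, the result is
\[
 \alpha_\tau\,\ell_\tau^\top\xi_\tau\,\frac{1-e^{-q_\tau U}}{q_\tau}
 =\int_0^U\!\!\int_{U-u}^\infty e^{-p_\tau(u+s)}\ell_\tau^\top m_\tau(s)A(u)\,ds\,du .
\]
The left side has modulus at least $c|\alpha_\tau|$, and the right side has modulus at most
$CUe^{-\lambda U}\sup_{u\le U}|A(u)|$. Since $|k_\tau|^2\asymp1/\tau$ and $f$ is broadband,
$\tau\log|\alpha_\tau|\to0$. Thus $\liminf\tau\log\chi_\tau[f]\ge\lambda T$. Let
$\lambda\uparrow\Lambda$.
\end{proof}

\subsection{The nonlinear threshold}

A large derivative does not by itself produce a large change in the equilibrium. We
control the remainder uniformly in $\tau$ by a bootstrap of the type introduced by Guo and
Strauss \cite{GS}.

\begin{theorem}[Sharp instability radius]\label{thm:nonlinear}
Consider a homogeneous model with $J\ne0$.
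\begin{enumerate}
\item[(i)] If $\gamma>\Lambda T$, then $\dpol(\pi_\tau^f,\mu)\to0$ as $\tau\downarrow0$,
uniformly over $f\in\mathcal B^1$ with $\|Df\|_\infty\le e^{-\gamma/\tau}$.
\item[(ii)] There is $\delta>0$, depending only on the model, with the following property.
For every broadband $f$ there are amplitudes $\theta_\tau>0$ such that
\[
 \tau\log\theta_\tau\to-\Lambda T,\qquad
 \dpol(\pi_\tau^{\theta_\tau f},\mu)\ge\delta\quad\text{for all small }\tau .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: a quadratic remainder bound.}
For $\zeta\in\R^d$, let $\mu_\zeta$ be the probability measure proportional to
$e^{b\cdot\zeta}\mu$. Put
\[
 B(\zeta)=\int b\,d\mu_\zeta,\qquad R(w,\zeta)=\int r(w,\cdot)\,d\mu_\zeta,\qquad
 H(\zeta)=\KL(\mu_\zeta\Vert\mu).
\]
The first two derivatives of $\zeta\mapsto\mu_\zeta$ are bounded in total variation,
$|r(w,a)|\le C\min\{1,|w|\}$, and Jensen's inequality gives $H\le\zeta\cdot B$. Hence, for
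all $w$ and $\zeta$,
\begin{equation}\label{eq:BRH}
 |B|\le C\min\{1,|\zeta|\},\quad 0\le H\le|\zeta||B|,\quad |R|\le C|\zeta|,\quad
 |R-\Gamma(w)\cdot\zeta|\le C|w||\zeta|^2 .
\end{equation}

Let $V$ be the equilibrium value for an error $f\in\mathcal B^1$. Set
$\cV(y;u,x)=V(hy;T-\tau u,hx)/(\tau h)$ and $\zeta(u,x)=\nabla_x\cV(y;u,x)|_{y=x}$. The
policy is $\mu_\zeta$, and \eqref{eq:value} becomes
\begin{equation}\label{eq:nonlinear}
 \partial_u\cV=\Delta\cV+h^{-1}R\bigl(h(x-y),\zeta\bigr)
 +\frac h\nu\{B(\zeta)\cdot\nabla\cV-H(\zeta)\},\qquad\cV(y;0,x)=\ff(x).
\end{equation}
Fix $\beta>\Lambda/2$ and $U\le T/\tau$. The constants below do not depend on $U$ or $f$.
For $G(u)=\sup_{x,y}|\nabla_x\cV(y;u,x)|$, Duhamel's formula and \eqref{eq:BRH} give
\[
 G(u)\le\|\zeta(0)\|_\infty
 +C\int_0^u(u-s)^{-1/2}\{h^{-1}\|\zeta(s)\|_\infty+hG(s)\}\,ds.
\]
For small $h$ the last term is absorbed in the weighted norm, and
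$\|G\|_{\beta,U}\le Ch^{-1}\|\zeta\|_{\beta,U}$.

Now evaluate the gradient of Duhamel's formula at $y=x$. By \eqref{eq:BRH}, the remainder
$N=\zeta-\nabla e^{u\Delta}\ff-\kappa_\tau*\zeta$ satisfies
\[
 \|N(u)\|_\infty\le C\int_0^u\Bigl[\|\zeta(s)\|_\infty^2
 +h(u-s)^{-1/2}\|\zeta(s)\|_\infty\{G(s)+\|\zeta(s)\|_\infty\}\Bigr]ds .
\]
In the first term, the factor $|hw|$ from the last bound in \eqref{eq:BRH} has cancelled
$h^{-1}$. In the second, the factor $h$ compensates for the bound on $G$. Therefore
$\|N\|_{2\beta,U}\le C\|\zeta\|_{\beta,U}^2$. If $z$ solves \eqref{eq:scaled} with the
same $f$, then $(\zeta-z)-\kappa_\tau*(\zeta-z)=N$. Since $2\beta>\Lambda$,
Lemma~\ref{lem:resolvent} gives
\begin{equation}\label{eq:quadratic}
 \|\zeta-z\|_{2\beta,U}\le C_*\|\zeta\|_{\beta,U}^2 .
\end{equation}

\emph{Step 2: the bootstrap.}
The functions $X(U)=e^{\beta U}\|\zeta\|_{\beta,U}$ and
$X_0(U)=e^{\beta U}\|z\|_{\beta,U}$ are continuous and nondecreasing, and they agree at
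$U=0$. By \eqref{eq:quadratic}, $X\le X_0+C_*X^2$. Put $\delta_*=1/(8C_*)$. As long as
$X_0\le\delta_*$, the bound $X\le4\delta_*$ improves itself to $X\le2X_0\le2\delta_*$. By
continuity, $X_0(U)\le\delta_*$ implies
\begin{equation}\label{eq:bootstrap}
 X(U)\le2X_0(U),\qquad\|\zeta(U)-z(U)\|_\infty\le C_*X(U)^2\le\tfrac12X_0(U).
\end{equation}

For (i), take $\Lambda<\beta<\gamma/T$. Then \eqref{eq:upper} gives
$X_0(T/\tau)\le C\tau^{-1}e^{(\beta T-\gamma)/\tau}\to0$, and
$\dpol(\pi_\tau^f,\mu)\le CX(T/\tau)\to0$.

\emph{Step 3: choice of the amplitude.}
For (ii), take $\beta=3\Lambda/4$. Let $z$ be the tangent in the broadband direction $f$,
and let $u_*$ maximize $e^{-\beta u}\|z(u)\|_\infty$ over $[0,T/\tau]$. For every
$\beta'>\Lambda$, Theorem~\ref{thm:linear} and \eqref{eq:upper} give
\[
 e^{(\Lambda-\beta+o(1))T/\tau}\le e^{-\beta u_*}\|z(u_*)\|_\infty
 \le C\tau^{-1}e^{(\beta'-\beta)u_*}.
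\]
Letting $\beta'\downarrow\Lambda$ shows that $\tau u_*\to T$, and then that
$\tau\log\|z(u_*)\|_\infty\to\Lambda T$. Set $\theta_\tau=\delta_*/\|z(u_*)\|_\infty$.
For the error $\theta_\tau f$, the choice of $u_*$ gives
$X_0(u_*)=\theta_\tau\|z(u_*)\|_\infty=\delta_*$. By \eqref{eq:bootstrap}, there is a point
$x$ with $\delta_*/4\le|\zeta(u_*,x)|\le2\delta_*$. On this compact annulus,
$\|\mu_\zeta-\mu\|_{\rm TV}$ is continuous and, by Assumption~\ref{ass:tied}(ii),
positive. Its minimum is the required $\delta$.
\end{proof}

The nonlinear threshold yields a statistical bound for all estimators, not only the
plug-in rule.

\begin{corollary}[Minimax temperature threshold]\label{cor:minimax}
In a homogeneous model with $J\ne0$, fix a broadband $f$. Suppose that the terminal reward
is $\theta f$ with $|\theta|\le n^{-1/2}$, and that one observes
$\widehat\theta_n\sim N(\theta,1/n)$. Let $\tau_n\log n\to\vartheta\in(0,\infty)$.
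If $\vartheta>2\Lambda T$, then
$\dpol(\pi_{\tau_n}^{\widehat\theta_nf},\pi_{\tau_n}^{\theta f})\to0$ in probability,
uniformly in $\theta$. If $\vartheta<2\Lambda T$, every estimator $\widehat\pi_n$
satisfies
\[
 \liminf_{n\to\infty}\ \sup_{|\theta|\le n^{-1/2}}
 \Pp_\theta\bigl\{\dpol(\widehat\pi_n,\pi_{\tau_n}^{\theta f})\ge\delta/2\bigr\}\ge\frac12 .
\]
\end{corollary}

\begin{proof}
In the first case choose $\Lambda T<\gamma<\vartheta/2$. Then
$\sqrt n\,e^{-\gamma/\tau_n}\to\infty$, and Theorem~\ref{thm:nonlinear}(i) applies to both
policies with probability tending to one. In the second case
$\theta_{\tau_n}=n^{-\Lambda T/\vartheta+o(1)}=o(n^{-1/2})$. The laws of the observation
under $\theta=0$ and $\theta=\theta_{\tau_n}$ therefore merge in total variation, while
the two policies stay $\delta$ apart. Le Cam's two-point argument
\cite[Chapter~2]{Tsybakov} gives the bound.
\end{proof}

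\section{Variable coefficients}\label{sec:variable}

We now return to a general tied model. Freezing coefficients transfers a high-frequency
instability to a variable-coefficient equation over logarithmic times, as in results of
Lax--Mizohata type \cite{LNT}. In our setting a direct comparison of this kind gives only
a fixed power of $1/\tau$. To exclude every polynomial bound, we prolong the growth with a
convex Carleman weight, in the spirit of the lower bounds of Agmon and Nirenberg \cite{AN}.

\begin{theorem}[Failure of polynomial conditioning]\label{thm:variable}
Suppose that Assumption~\ref{ass:tied} holds and that $J(T,x_0)\ne0$ for some $x_0$. Then
there is $c>0$ such that $\chi_\tau\ge\exp(\tau^{-c})$ for all small $\tau$.
\end{theorem}

The proof uses a first-order form of the frozen equation. For a constant matrix $J$, put
\begin{equation}\label{eq:M}
 \mathsf M(\xi)=\begin{pmatrix}J&J\xi\\-2\xi^\top&0\end{pmatrix}-|\xi|^2I_{d+1},
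 \qquad
 \re\langle\mathsf M(\xi)Y,Y\rangle\le(C+C|\xi|-|\xi|^2)|Y|^2 .
\end{equation}

\begin{lemma}[Carleman estimate]\label{lem:carleman}
Fix $\lambda>0$. For $S\ge1$, let $\phi(u)=-\lambda u/2+\lambda u^2/(8S)$. If
$Y'=\mathsf M(\xi)Y+\Psi$ on $[0,S]$, then
\[
 (1+|\xi|^2)\int_0^Se^{2\phi}|Y|^2du\le CS^{d+1}
 \Bigl\{\int_0^Se^{2\phi}|\Psi|^2du+|Y(0)|^2+e^{2\phi(S)}|Y(S)|^2\Bigr\},
\]
with $C$ independent of $S$ and $\xi\in\R^d$.
\end{lemma}

\begin{proof}
On $[0,S]$ we have $-\lambda/2\le\phi'\le-\lambda/4$ and $\phi''=\lambda/(4S)$. If $|\xi|$
exceeds a large constant, \eqref{eq:M} shows that $w=e^\phi Y$ satisfies
\[
 (|w|^2)'\le-\tfrac12|\xi|^2|w|^2+2|\xi|^{-2}e^{2\phi}|\Psi|^2 .
\]
Integration proves the claim in this range.

For bounded $\xi$, first consider a scalar equation $y'=my+\psi$ with $m$ bounded. Put
$w=e^{\phi-iu\operatorname{Im}m}y$ and $a=\phi'+\re m$. Then
$e^{2\phi}|\psi|^2=|w'-aw|^2\ge-a(|w|^2)'$, and integration by parts gives
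\[
 \frac\lambda{4S}\int_0^S|w|^2\le\int_0^Se^{2\phi}|\psi|^2+C|w(0)|^2+C|w(S)|^2 .
\]
A unitary change of basis makes $\mathsf M(\xi)$ upper triangular with bounded entries.
Apply the scalar estimate to the $d+1$ components, starting from the last. Each step
costs a factor $CS$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:variable}]
A linear change of the state variable replaces $J$ by a similar matrix. We may thus assume
that $x_0=0$ and $\sigma\sigma^\top(T,0)=2I$. Put $J=J(T,0)\ne0$ and
$\lambda=\Lambda(J)/2$, which is positive by Theorem~\ref{thm:eighth}. Rescale as in
Section~\ref{sec:dispersion} with $h=\sqrt\tau$. Fix a real nonzero
$\ff\in C_c^\infty(\R^d)$ and take $f(x)=\tau h\,\ff(x/h)$, so that
$\|f\|_{\mathcal B^1}\le1$ for small $\tau$. Define the freezing error
\[
 E=z-\nabla e^{u\Delta}\ff-\kappa_0*z .
\]

\emph{Step 1: bounds on the freezing error.}
We use two standard estimates from the Levi parametrix construction
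\cite[Chapter~1]{Friedman}. First, $|D_x\mathsf p(t,x;t',x')|$ is at most
$C(t'-t)^{-(d+1)/2}e^{-c|x'-x|^2/(t'-t)}$. Second, the same bound, multiplied by
$(t'-t)^{1/4}$, holds after subtracting from $\mathsf p$ the driftless Gaussian density
with diffusion matrix frozen at $(t',x')$.

Let $k_\tau(u,x;s,w)$, $0<s\le u$, be the rescaled gradient of $\mathsf p$. Write
$\bar g_s(w)=s^{-d/2}e^{-c|w|^2/s}$, where $c$ may decrease from line to line, and put
$\varepsilon=\{h(1+u+|x|)\}^{1/2}$. The frozen matrix differs from $2I$ by at most
$C\min\{1,h|x|+h|w|+\tau u\}$. Hence
\[
 |k_\tau|\le Cs^{-1/2}\bar g_s(w),\qquad
 \Bigl|k_\tau-\frac w{2s}g_s(w)\Bigr|\le C\varepsilon s^{-1/2}\bar g_s(w).
\]
Since $\Gamma$ vanishes on the diagonal, the rescaled factor $h^{-1}\Gamma^\top$ equals
$w^\top\widetilde J$ for a matrix $\widetilde J$ with
$|\widetilde J-J|\le C\min\{1,h|x|+h|w|+\tau u\}$. The kernel
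$\kappa_\tau=k_\tau h^{-1}\Gamma^\top$ of the rescaled equation \eqref{eq:tangent} now
depends on $(u,x)$, and
\begin{equation}\label{eq:varkernel}
 |\kappa_\tau|\le C\bar g_s(w),\qquad|\kappa_\tau-\kappa_0|\le C\varepsilon\,\bar g_s(w).
\end{equation}

Because $k_\tau$ has integral zero, the forcing is
$z_0(u,x)=\int k_\tau(u,x;u,w)\{\ff(x+w)-\ff(x)\}\,dw$. The increment of $\ff$ is at most
$C|w|e^{|w|-|x|}$ pointwise and at most $C|w|$ in $L^2(dx)$. Therefore
\[
 |z_0|+\varepsilon^{-1}|z_0-\nabla e^{u\Delta}\ff|\le Ce^{Cu-|x|},\qquad
 \|z_0(u)\|_2+\|\nabla e^{u\Delta}\ff\|_2\le C .
\]
As $\int\bar g_s(w)e^{|w|}dw\le Ce^{Cs}$, the Neumann series and \eqref{eq:varkernel}
give $|z|\le Ce^{Cu-|x|}$. The error $E$ is the sum of $z_0-\nabla e^{u\Delta}\ff$ and the
integral of $\kappa_\tau-\kappa_0$ against $z$. For some $C_1$ we thus have
\begin{equation}\label{eq:crude}
 |z(u,x)|+h^{-1/2}|E(u,x)|\le Ce^{C_1u-|x|/2}.
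\end{equation}
By \eqref{eq:M}, we may also assume that $\|e^{u\mathsf M(\xi)}\|\le e^{(C_1-1)u}$ for
all $\xi$ and $u\ge0$.

Choose $\alpha>0$ with $(d+2)\alpha<\min\{1,\lambda/(2C_1)\}$, and set $S=h^{-\alpha}$.
For small $\tau$ we have $S\le T/\tau$. If $u\le S$, then \eqref{eq:crude} bounds the
$L^2$ norms of $z$ and $E$ on $\{|x|>4C_1S\}$ by a constant. On the complementary ball,
$\varepsilon\le C(hS)^{1/2}$. Consequently, for $u\le S$,
\begin{equation}\label{eq:fine}
 \|E(u)\|_2\le C+C(hS)^{1/2}\int_0^u\|z(s)\|_2\,ds,\qquad
 \|z(u)\|_2\le C+CS^{d/2}\|z(u)\|_\infty .
\end{equation}

\emph{Step 2: growth for a logarithmic time.}
Let hats denote unitary Fourier transforms in $x$, and define $Y=(W,\Upsilon)$ by
\begin{equation}\label{eq:Y}
\begin{aligned}
 W(u)&=\int_0^ue^{-s|\xi|^2}J\widehat z(u-s)\,ds,\\
 \Upsilon(u)&=ie^{-u|\xi|^2}\widehat\ff
 -2\int_0^use^{-s|\xi|^2}\xi^\top J\widehat z(u-s)\,ds .
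\end{aligned}
\end{equation}
By \eqref{eq:symbol},
\begin{equation}\label{eq:ode}
 \widehat z=W+\xi\Upsilon+\widehat E,\qquad
 Y'=\mathsf M(\xi)Y+(J\widehat E,0),\qquad Y(0)=(0,i\widehat\ff).
\end{equation}

Take a root $(p,\xi_*)$ from Lemma~\ref{lem:excited} and a null vector $\psi\ne0$ of
$\cD(p,\xi_*)$. Then $(q^{-1}J\psi,-2q^{-2}\xi_*^\top J\psi)$ is an eigenvector of
$\mathsf M(\xi_*)$ with eigenvalue $p$. A left eigenvector for $p$ cannot have last entry
zero, since that would put $q$ in $\spec J$. By continuity of the spectrum and
compactness, for $\xi$ in a small ball about $\xi_*$ the matrix $\mathsf M(\xi)$ has an
eigenvalue with real part above $\lambda$ and a corresponding unit left eigenvector whose
last entry has modulus at least $c$. The analytic function $\widehat\ff$ does not vanish
identically on this ball. Duhamel's formula and \eqref{eq:crude} now give
\[
 \|Y(u)\|_2\ge ce^{\lambda u}-Ch^{1/2}e^{C_1u}.
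\]
Let $u_1=(2C_1)^{-1}\log(1/h)$. On $[u_1,u_1+1]\subset[0,S]$ the last term is bounded.
With $\phi$ as in Lemma~\ref{lem:carleman}, it follows that
\begin{equation}\label{eq:Ilower}
 I_Y:=\int_0^S\!\!\int e^{2\phi}(1+|\xi|^2)|Y|^2d\xi\,du
 \ge ce^{\lambda u_1}=ch^{-\lambda/(2C_1)}.
\end{equation}

\emph{Step 3: persistence.}
Put $I_E=\int_0^Se^{2\phi}\|E\|_2^2\,du$. Integrating Lemma~\ref{lem:carleman} in $\xi$
gives
\[
 I_Y\le CS^{d+1}\bigl\{I_E+1+e^{2\phi(S)}\|Y(S)\|_2^2\bigr\}<\infty .
\]
Since $\phi(u)-\phi(s)\le-\lambda(u-s)/4$ for $s\le u$, Young's inequality,
\eqref{eq:fine}, and \eqref{eq:ode} give $I_E\le C+ChS(I_Y+I_E)$. The choice of $\alpha$
makes $hS^{d+2}\to0$, so these terms can be absorbed:
\[
 I_Y\le CS^{d+1}\bigl\{1+e^{2\phi(S)}\|Y(S)\|_2^2\bigr\}.
\]
By \eqref{eq:Ilower}, $I_Y/S^{d+1}\to\infty$. Hence
$\|Y(S)\|_2\ge e^{-\phi(S)}=e^{3\lambda S/8}$ for small $\tau$. On the other hand,
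\eqref{eq:Y} and \eqref{eq:fine} give
\[
 \|Y(S)\|_2\le CS^{3/2}\Bigl(1+\sup_{u\le S}\|z(u)\|_2\Bigr)
 \le CS^{(d+3)/2}\Bigl(1+\sup_{u\le S}\|z(u)\|_\infty\Bigr).
\]
Thus $\chi_\tau\ge e^{\lambda S/4}$ for small $\tau$, where $S=\tau^{-\alpha/2}$.
\end{proof}

\begin{remark}
The terminal date is not special. If $J(t_0,x_0)\ne0$ with $0<t_0<T$, apply the theorem
with horizon $t_0$ and terminal reward $V^\circ(y;t_0,x)$. This model is tied and has the
same $\Gamma$. The function $f$ is then an error in a reward paid at time $t_0$.
\end{remark}

\section{Feedback graphs revisited}\label{sec:graphs}

We now specialize to the trigonometric model \eqref{eq:trig}. As in \cite{Wu}, a matrix
$K\ge0$ has an edge $j\to i$ when $K_{ij}>0$. The $d$-node chain has $K_{j+1,j}=1$ for
$j<d$ and no other nonzero entries. The cycle also has $K_{1d}=1$.

\begin{corollary}[Chains, cycles, and negative feedback]\label{cor:graphs}
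In the trigonometric model with $K\ne0$, one has $\tau\log\chi_\tau\to v\Lambda(K)T$. The
following values hold; the middle column is from \cite[Theorem~5.3]{Wu}.
\begin{center}\upshape
\begin{tabular}{lcc}
\toprule
$K$&order of time-zero response to a constant signal&$\Lambda(K)$\\
\midrule
cycle&$\tau^{-1}e^{vT/\tau}$&$1$\\
$-I$&$\tau^{-1}e^{-vT/\tau}$&$1/8$\\
two-node chain&$\tau^{-2}$&$1/4$\\
six-node chain&$\tau^{-6}$&at least $0.47$\\
$d$-node chain&$\tau^{-d}$&tends to $1$ as $d\to\infty$\\
\bottomrule
\end{tabular}
\end{center}
\end{corollary}

\begin{proof}
The limit is Theorem~\ref{thm:linear}, and the first two rows follow from
Theorem~\ref{thm:eighth}. For the two-node chain, \eqref{eq:det} reduces to
$q^2=-2\xi_1\xi_2$. Hence $\re p\le|\xi|-|\xi|^2\le1/4$, with equality at $\xi_1=-\xi_2$,
$|\xi|=1/2$.

For the $d$-node chain, take the unit vector with $\psi_j$ proportional to
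$\sin(\pi j/d)$. Then $\psi_d=0$, $|K\psi|=1$, and $\psi\cdot K\psi=\cos(\pi/d)$. By
\eqref{eq:test},
\[
 1\ge\Lambda(K)\ge\frac{q(1-q^2)}{2\{1-q\cos(\pi/d)\}},\qquad0<q<1 .
\]
For $d=6$ take $q=0.78$. For the last row let $d\to\infty$ and then $q\uparrow1$.
\end{proof}

The lower bounds behind this table use frequencies of order $\tau^{-1/2}$. At a fixed
frequency the longest path is again visible, but it now sets the power of $1/\tau$ inside
an exponential.

\begin{theorem}[One harmonic on an acyclic graph]\label{thm:harmonic}
In the trigonometric model, let $K\ge0$ be acyclic with longest path $L\ge1$. Choose $i,j$
with $(K^L)_{ij}>0$, and let $f(x)=\cos(x_i-x_j)$. For every fixed $t<T$,
\[
 \lim_{\tau\downarrow0}\tau^{L/(L+1)}\log\sup_x\|\dot\pi(t,x)\|_{\rm TV}
 =(T-t)\bigl(2\nu v^L(K^L)_{ij}\bigr)^{1/(L+1)}.
\]
\end{theorem}

\begin{proof}
We work in the original variables. Let $k=\mathbf e_i-\mathbf e_j$ and $g=v/\tau$.
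Expanding the sine into exponentials shows that
\[
 D_x\,e^{\nu s\Delta}\bigl[\sin(x_l-y_l)e^{\mathrm ik\cdot x}\bigr]\Big|_{y=x}
 =e^{\mathrm ik\cdot x}e^{-\nu(|k|^2+1)s}
 \{\cosh(2\nu k_ls)\,\mathbf e_l-\sinh(2\nu k_ls)\,k\}.
\]
Let $m(s)$ be the real matrix whose $l$th column is the coefficient of
$e^{\mathrm ik\cdot x}$ on the right. Then \eqref{eq:tangent} gives
$\tau z(T-s,x)=-\sin(k\cdot x)A(s)$, where
\[
 A(s)=e^{-\nu|k|^2s}k+g\int_0^sm(s')KA(s-s')\,ds'.
\]
With $\tilde p=p+\nu(|k|^2+1)$, the Laplace transform of $m$ is $D-k\rho^\top$, where $D$
is diagonal and
\[
 D_{ll}=\frac{\tilde p}{\tilde p^2-4\nu^2k_l^2},\qquad
 \rho_l=\frac{2\nu k_l}{\tilde p^2-4\nu^2k_l^2}.
\]
A diagonal factor creates no edges, so $K(DK)^L=0$. The Sherman--Morrison formula gives
the transform of $A$ as
\[
 \widehat A(p)=\frac{(I-gDK)^{-1}k}{(p+\nu|k|^2)\,\Theta(p)},\qquad
 \Theta(p)=1+\sum_{l=1}^Lg^l\rho^\top K(DK)^{l-1}k .
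\]

For large $|p|$, the $l$th summand is $g^lp^{-l-1}\{2\nu k^\top K^lk+O(1/|p|)\}$.
Acyclicity gives $k^\top K^Lk=-(K^L)_{ij}$. Put $\omega=g^{L/(L+1)}$ and
$c_0=(2\nu(K^L)_{ij})^{1/(L+1)}$. Since $g^l\omega^{-l-1}=g^{(l-L)/(L+1)}$,
\[
 \Theta(\omega\eta)\longrightarrow1-(c_0/\eta)^{L+1}
 \qquad\text{uniformly for }|\eta|\ge c_0/4 .
\]
By Rouch\'e's theorem, $\Theta$ has exactly $L+1$ zeros in $|p|\ge c_0\omega/2$. They are
simple, and
\[
 p_l=\omega\{c_0e^{2\pi\mathrm il/(L+1)}+o(1)\},\qquad|\Theta'(p_l)|\asymp\omega^{-1},
 \qquad0\le l\le L .
\]
In the same region, $I-gDK$ and its inverse $\sum_{l\le L}(gDK)^l$ are holomorphic and
bounded by powers of $g$. The norm of each residue of $\widehat A$ there thus lies between
$g^{-C}$ and $g^C$. Also $|\widehat A|\le g^C$ on the circle $|p|=c_0\omega/2$.

The function $\widehat A$ is rational and vanishes at infinity. Hence $A(s)$ is the sum
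of the residues of $e^{ps}\widehat A(p)$ at $p_0,\dots,p_L$ and the contour integral over
this circle. For fixed $s>0$, the residue at $p_0$ dominates all other terms
exponentially. Therefore $\log|A(s)|=\omega\{c_0s+o(1)\}$, which is the claim.
\end{proof}

\begin{remark}
This is consistent with the block theorem \cite[Theorem~3.6]{Wu}, whose acyclicity
hypothesis concerns the full return operator. On the mode $k$, the term $-k\rho^\top K$
leads from the penultimate vertex of the path back to $j$. That edge has smoothing order
two, so it completes a cycle with $L$ edges and total order $L+1$. For this one cosine,
the root-$n$ linear-response boundary has order $(\log n)^{-(L+1)/L}$. For constant
signals it is $n^{-1/(2L+2)}$ \cite[Corollary~5.4]{Wu}.
\end{remark}

\section{Discussion}\label{sec:discussion}

At a homogeneous tie, the spectrum of the feedback matrix governs constant signals, while
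its norm governs state-dependent errors up to a factor of eight in the exponent. Removing
cycles or reversing signs therefore does not allow faster than logarithmic cooling. In
the trigonometric model, polynomial conditioning holds exactly when $K=0$, that is, when
the reward does not depend on the reference state.

Several questions are not settled here. For variable coefficients we prove only a
stretched-exponential bound on the derivative, and we do not know whether growth of order
$e^{c/\tau}$ always occurs. Models with $J\equiv0$ but $\Gamma\not\equiv0$, equilibria
that are not tied, and other sources of time inconsistency are outside our theorems.
Theorem~\ref{thm:nonlinear} describes the onset of instability in the uniform policy
distance. It does not determine whether the resulting pattern persists or coarsens at
earlier times, or how much it changes the value.

\end{document}
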